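Claude

*Autonomous unpublished manuscript*

*Research Article*

# Two Sharp Thresholds for Hybrid Approximate Proximal Point Algorithms in Hilbert Spaces

**Abstract.** Let $H$ be a real Hilbert space, let $S:H\to H$ be a contraction with constant $k\in(0,1)$, and let $T:H\to H$ be a monotone $L$-Lipschitz mapping that vanishes at the fixed point $p$ of $S$. Ceng, Guu, and Yao (2009) proved strong convergence of two hybrid proximal algorithms under the hypothesis that a certain gap tends to zero along the iterates. We study both algorithms without this hypothesis. Let $\lambda$ be the limit of the proximal parameters and $\alpha$ the lower limit of the averaging parameters. The iterates converge strongly to $p$ if $\lambda L<(1-\alpha)(1-k^2)/(2k)$. They converge strongly, though possibly to a point that is not a solution, if $\lambda L\le\sqrt{1-k^2}/k$. Both bounds are best possible. For every value of $\lambda L$ above the second bound, and for suitable admissible parameters, we construct linear examples with $T$ strongly monotone in which the iterates accumulate at every point of a circle in $\mathbb R^3$, or converge weakly but not strongly in $\ell_2$. No divergent linear example exists in $\mathbb R^2$.

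## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T:C\to H$ and $S:C\to C$ be mappings. Consider the problem of finding a fixed point $x$ of $S$ such that

$$\langle y-x,Tx\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

Ceng, Guu, and Yao [1] proposed two algorithms for this problem in uniformly convex and uniformly smooth Banach spaces. Their operator is $T-f$, and we absorb the constant $f$ into $T$. In a Hilbert space the algorithms take the following form.

**Algorithm 1.1.** Starting from $x_0\in C$, compute

$$\begin{gathered}
\tilde x_n\in C\ \text{ such that }\ \langle y-\tilde x_n,\,x_n-\tilde x_n-\lambda_nT\tilde x_n\rangle\le0\quad\forall y\in C,\\
z_n=\beta_n\tilde x_n+(1-\beta_n)S\tilde x_n,\qquad y_n=\alpha_n\tilde x_n+(1-\alpha_n)Sz_n,\\
C_n=\{v\in C:\|v-y_n\|^2\le\alpha_n\|v-\tilde x_n\|^2+(1-\alpha_n)\|v-z_n\|^2\},\\
Q_n=\{v\in C:\langle v-x_n,x_0-x_n\rangle\le0\},\qquad x_{n+1}=P_{C_n\cap Q_n}x_0.
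\end{gathered}$$

The parameters are *admissible* if $\alpha_n,\beta_n\in[0,1]$, $\limsup\alpha_n<1$, $\beta_n\to1$, and $0<\lambda_n\to\lambda\in(0,\infty)$.

**Algorithm 1.2.** Define $\tilde x_n$, $Q_n$, and $x_{n+1}$ as above, but take

$$\begin{gathered}
y_n=\alpha_nx_0+(1-\alpha_n)S\tilde x_n,\\
C_n=\{v\in C:\|v-y_n\|^2\le\alpha_n\|v-x_0\|^2+(1-\alpha_n)\|v-\tilde x_n\|^2\}.
\end{gathered}$$

The parameters are *admissible* if $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $0<\lambda_n\to\lambda\in(0,\infty)$.

Suppose that $T$ is continuous, that $S$ is uniformly continuous and relatively nonexpansive with $F(S)\ne\emptyset$, and that the points $\tilde x_n$ exist. By [1, Theorems 3.1 and 3.3], both algorithms with admissible parameters converge strongly to $P_{F(S)}x_0$, and this point solves (1.1), provided that

$$\lim_{n\to\infty}\langle x_n-\tilde x_n,T\tilde x_n\rangle=0.\tag{1.2}$$

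Condition (1.2) concerns the output of the algorithm rather than its data. It is therefore natural to ask when it can be omitted, and whether the iterates still converge when it fails.

The projection onto $C_n\cap Q_n$ goes back to Haugazeau [2] and was developed in [3–5] as a way of forcing strong convergence. For $T=0$, condition (1.2) is automatic and the algorithms are those of Martinez-Yanes and Xu [6] and Qin and Su [7]. The hybrid resolvent methods of [8, 9] need no such condition, but their sets $C_n$ compare $y_n$ with $x_n$ rather than with $\tilde x_n$. We know of no earlier analysis of Algorithms 1.1 and 1.2 without (1.2).

We work under the following hypothesis.

**(H)** $S$ is $k$-Lipschitz with $0<k<1$, $T$ is monotone and $L$-Lipschitz with $L>0$, and the fixed point $p$ of $S$ satisfies $Tp=0$.

This implies all the above assumptions on $S$ and $T$, and each $\tilde x_n$ exists and is unique. When $C=H$, the equality $Tp=0$ is necessary for the conclusion of [1]. Put

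$$\alpha=\liminf_{n\to\infty}\alpha_n,\qquad \Lambda_1=\frac{(1-\alpha)(1-k^2)}{2k},\qquad \Lambda_2=\frac{\sqrt{1-k^2}}{k}.\tag{1.3}$$

Thus $\Lambda_1<\Lambda_2$, and $\alpha=0$ for Algorithm 1.2. Under (H) and for $C=H$, we obtain the following description of both algorithms.

| Range | For all admissible parameters | For suitable linear data and admissible parameters |
|---|---|---|
| $\lambda L<\Lambda_1$ | $x_n\to p$, and (1.2) holds | — |
| $\Lambda_1\le\lambda L\le\Lambda_2$ | $\{x_n\}$ converges strongly | the limit is not a solution |
| $\lambda L>\Lambda_2$ | $\{x_n\}$ is bounded | a circle of cluster points in $\mathbb R^3$; weak but not strong convergence in $\ell_2$ |

The last row is our main result, Theorem 3.5. The classical examples of weak but not strong convergence for averaged, proximal, and projection iterations [10–13] are nonlinear, and hybrid methods were designed to remedy that behavior. In our examples the data are linear, and both the Picard iteration of $S$ and the proximal point algorithm for $T$ converge geometrically to $p$. Nevertheless, the hybrid algorithm diverges.

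As in [10, 12], the iterates turn forever by steps whose lengths are square summable but not summable. Here this motion takes place in an invariant hyperplane, and the main work is to make the iterates land on that hyperplane exactly.

*Notation.* $P_D$ is the metric projection onto $D$, $F(S)$ is the fixed point set of $S$, and $t_+=\max\{t,0\}$. The arrows $\to$ and $\rightharpoonup$ denote norm and weak convergence.

## 2. Preliminaries

Let $c_n$ be continuous affine functions on $H$ with gradients $d_n$. We call $\{x_n\}\subset C$ a *hybrid sequence with cuts $c_n$* if $x_{n+1}=P_{C_n\cap Q_n}x_0$, where

$$C_n=\{v\in C:c_n(v)\le0\},\qquad Q_n=\{v\in C:q_n(v)\le0\},\qquad q_n(v)=\langle v-x_n,x_0-x_n\rangle.$$

For every $v\in H$,

$$\|v-x_n\|^2=\|v-x_0\|^2-\|x_n-x_0\|^2+2q_n(v).\tag{2.1}$$

The first lemma is standard; compare [3–5].

**Lemma 2.1.** *Suppose that $p\in C_n$ for all $n$. Then the hybrid sequence is well defined, $p\in C_n\cap Q_n\subset Q_{n+1}$, and the following statements hold.*

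(a) *$\|x_n-p\|\le\|x_0-p\|$, the sequence $\{\|x_n-x_0\|\}$ is nondecreasing and bounded, and $\sum\|x_{n+1}-x_n\|^2<\infty$.*

(b) *If a subsequence of $\{x_n\}$ converges strongly to $p$, then $x_n\to p$.*

(c) *If $c_n(x_n)\le0$, then $x_{n+1}=x_n$.*

*Proof.* The characterization of the metric projection gives $x_n=P_{Q_n}x_0$ and $C_n\cap Q_n\subset Q_{n+1}$. The first fact yields (c). The second yields $p\in Q_n$ by induction. Taking $v=x_{n+1}$ and $v=p$ in (2.1), we get

$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2,\qquad \|x_n-p\|^2\le\|x_0-p\|^2-\|x_n-x_0\|^2.$$

This proves (a). The right side of the last inequality is nonincreasing in $n$, which proves (b). □

The next lemma is the Karush–Kuhn–Tucker theorem for two affine constraints.

**Lemma 2.2.** *Let $C=H$. A point $v\in C_n\cap Q_n$ equals $x_{n+1}$ if and only if there are $\kappa_n,\nu_n\ge0$ such that*

$$v-x_0=\kappa_n(x_n-x_0)-\nu_nd_n,\qquad \kappa_nq_n(v)=\nu_nc_n(v)=0.\tag{2.2}$$

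**Lemma 2.3** (see [14, Chapter III]). *Let $N:H\to H$ be continuous and monotone, and let $D\subset H$ be nonempty, bounded, closed, and convex. Then there is $x^*\in D$ such that*

$$\langle v-x^*,Nv\rangle\ge\langle v-x^*,Nx^*\rangle\ge0\quad\forall v\in D.$$

The constants in (1.3) come from the following estimate. Its reduction to plane geometry is in the spirit of the scaled relative graphs of [15].

**Lemma 2.4.** *Let $0<k<1$ and $\ell\ge0$. Suppose that $y,u,d\in H$ satisfy $\|y-d\|\le k\|y\|$, $\|u\|\le\ell\|y\|$, and $\langle u,y\rangle\ge0$. Then*

(a) *$\langle u,d\rangle\ge-\dfrac{k\ell}{1-k^2}\|d\|^2$;*

(b) *$\langle y+u,d\rangle\ge0$ if $k\ell\le\sqrt{1-k^2}$.*

*Proof.* We may assume $\|y\|=1$. Put $s=\langle d,y\rangle$ and $t=\|d-sy\|$. Then $(1-s)^2+t^2\le k^2$. In particular $s>0$, and so $\langle u,d\rangle\ge-\ell t$.

Let $\ell_0=(1-k^2)/(2k)$. The points $(1,0)$ and $(0,\ell_0)$ are at distance $\ell_0+k$. Hence $s^2+(t-\ell_0)^2\ge\ell_0^2$, that is, $\|d\|^2\ge2\ell_0t$. This gives (a).

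Next,

$$t^2\le k^2-(1-s)^2=\frac{k^2s^2-(s-1+k^2)^2}{1-k^2}\le\frac{k^2s^2}{1-k^2}.$$

Since $\langle y+u,d\rangle\ge s-\ell t$, we obtain (b). □

We now compute the cuts of the two algorithms, assuming (H) and admissible parameters. A step with $\alpha_n=1$ has $C_n=C$ and $x_{n+1}=x_n$. There are only finitely many such steps, and we delete them. Put $u_n=\tilde x_n$ in Algorithm 1.1. In Algorithm 1.2, put $u_n=x_0$ and $z_n=\tilde x_n$. The identity

$$\|v-y_n\|^2=\alpha_n\|v-u_n\|^2+(1-\alpha_n)\|v-Sz_n\|^2-\alpha_n(1-\alpha_n)\|u_n-Sz_n\|^2$$

shows that both algorithms generate hybrid sequences, with

$$c_n(v)=\tfrac12\left(\|v-Sz_n\|^2-\|v-z_n\|^2-\alpha_n\|u_n-Sz_n\|^2\right),\qquad d_n=z_n-Sz_n.\tag{2.3}$$

In particular,

$$c_n(p)\le-\tfrac12(1-k^2)\|z_n-p\|^2,\tag{2.4}$$

so Lemma 2.1 applies. Also,

$$c_n(x_n)=\langle x_n-z_n,d_n\rangle+\tfrac12\|d_n\|^2-\tfrac{\alpha_n}{2}\|u_n-Sz_n\|^2.\tag{2.5}$$

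Taking $y=x_n$ and $y=p$ in the inequality that defines $\tilde x_n$, and using $Tp=0$, we obtain

$$\|x_n-\tilde x_n\|\le\lambda_nL\|\tilde x_n-p\|,\qquad\langle x_n-\tilde x_n,\tilde x_n-p\rangle\ge0.\tag{2.6}$$

Hence $\|\tilde x_n-p\|\le\|x_n-p\|$. All the sequences above are therefore bounded, and $z_n-\tilde x_n\to0$.

Finally, when $C=H$, put

$$R=(I+\lambda T)^{-1},\qquad N=(I-S)R.\tag{2.7}$$

The resolvent $R$ is nonexpansive, and $\tilde x_n=R(x_n+(\lambda-\lambda_n)T\tilde x_n)$. Consequently,

$$d_n-Nx_n\to0.\tag{2.8}$$

## 3. Main Results

Throughout this section, "the algorithm" means either Algorithm 1.1 or Algorithm 1.2 with admissible parameters. We call the parameters *stationary* if $\lambda_n\equiv\lambda$ and, in the case of Algorithm 1.1, also $\alpha_n\equiv\alpha$ and $\beta_n\equiv1$.

**Theorem 3.1.** (i) *Assume (H), with $C$ any nonempty closed convex set. If $\lambda L<\Lambda_1$, then $x_n\to p$ and (1.2) holds.*

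(ii) *Let $k\in(0,1)$ and $L>0$. Suppose that $\lambda L>\Lambda_1$, or that $\lambda L=\Lambda_1$ and the parameters are stationary. Then there are linear mappings $S,T$ on $C=H=\mathbb R^2$ satisfying (H) with the following property. For every $x_0\ne0$, the sequence $\{x_n\}$ is eventually equal to a point that is neither a fixed point of $S$ nor a solution of (1.1).*

*Proof.* (i) Since $x_{n+1}\in C_n$, we have $c_n(x_n)\le\|x_{n+1}-x_n\|\,\|d_n\|\to0$. Put $\tilde d_n=\tilde x_n-S\tilde x_n$. By (2.6), Lemma 2.4(a) applies with $y=\tilde x_n-p$, $u=x_n-\tilde x_n$, and $d=\tilde d_n$. For either algorithm, (2.5) therefore gives

$$\begin{aligned}
c_n(x_n)&=\langle x_n-\tilde x_n,\tilde d_n\rangle+\frac{1-\alpha_n}{2}\|\tilde d_n\|^2+o(1)\\
&\ge\left(\frac{1-\alpha_n}{2}-\frac{k\lambda_nL}{1-k^2}\right)\|\tilde d_n\|^2+o(1).
\end{aligned}$$

Along a subsequence on which $\alpha_n\to\alpha$, the coefficient has a positive limit, so $\tilde d_n\to0$. Since $\|\tilde d_n\|\ge(1-k)\|\tilde x_n-p\|$, it follows from (2.6) that $x_n\to p$ along this subsequence. By Lemma 2.1(b), the whole sequence converges to $p$. Then $\tilde x_n\to p$, and (1.2) follows.

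(ii) Identify $\mathbb R^2$ with $\mathbb C$, and set

$$Tx=-iLx,\qquad Sx=(1-d)x,\qquad d=\frac{1-k^2}{1-ik}.$$

Then $|1-d|=k$ and $\operatorname{Im}d=k|d|^2/(1-k^2)$. Thus (H) holds with $p=0$, and $x_n-\tilde x_n=-i\lambda_nL\tilde x_n$. For Algorithm 1.1, formula (2.5) gives

$$c_n(x_n)=\left(\frac{1-\alpha_n}{2}-\frac{k\lambda_nL}{1-k^2}+O(1-\beta_n)\right)|d|^2|\tilde x_n|^2.$$

For Algorithm 1.2, it gives

$$c_n(x_n)\le\left(\frac12-\frac{k\lambda_nL}{1-k^2}\right)|d|^2|\tilde x_n|^2.$$

Under either hypothesis of (ii), $c_n(x_n)\le0$ for all large $n$. By Lemma 2.1(c), the sequence is eventually constant.

The point $p$ is interior to every $C_n$. This follows from (2.4) if $z_n\ne p$, and otherwise $C_n=H$. Since $C_n\cap Q_n\subset Q_{n+1}$, the point $p$ is also interior to every $Q_n$. As $x_0\ne p$, we conclude that $x_n=P_{Q_n}x_0\ne p$. Finally, $p$ is the only fixed point of $S$ and the only zero of $T$. □

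Convergence persists beyond $\Lambda_1$. The reason is the following lemma, in which the directions of the cuts are prescribed but no lower bound is imposed on their depths.

**Lemma 3.2.** *Let $C=H$, let $N:H\to H$ be continuous and monotone, and let $\{x_n\}$ be a hybrid sequence such that $\{d_n\}$ is bounded and $d_n-Nx_n\to0$. Suppose that some point $p$ satisfies $c_n(p)\le0$ for all $n$ and $\limsup c_n(p)<0$. Then $\{x_n\}$ converges strongly.*

*Proof.* Take $\kappa_n,\nu_n$ from Lemma 2.2. Then

$$q_{n+1}=\kappa_nq_n+\nu_nc_n,\tag{3.1}$$

because the two sides have the same gradient and both vanish at $x_{n+1}$. Evaluating at $x_n$, we find

$$\|x_{n+1}-x_n\|^2-q_n(x_{n+1})=q_{n+1}(x_n)=\nu_nc_n(x_n)=\nu_n\langle x_n-x_{n+1},d_n\rangle.$$

Hence

$$\|x_{n+1}-x_n\|\le\nu_n\|d_n\|.\tag{3.2}$$

If $\sum\nu_n<\infty$, the sequence is Cauchy. Assume from now on that $\sum\nu_n=\infty$.

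Let $D$ be the closed ball with center $x_0$ and radius $r=\lim\|x_n-x_0\|$, and take $x^*\in D$ from Lemma 2.3. Since $x_n\in D$, we have $\langle x^*-x_n,Nx_n\rangle\le0$. Therefore

$$\limsup_{n\to\infty}c_n(x^*)\le\limsup_{n\to\infty}\langle x^*-x_{n+1},d_n\rangle\le0.\tag{3.3}$$

Put $B_n=-q_n(p)$ and $s_n=-c_n(p)$. The sequence $\{B_n\}$ is nonnegative and bounded, and there are $s>0$ and $n_0$ such that $s_n\ge s$ for $n\ge n_0$. By (3.1),

$$B_{n+1}=\kappa_nB_n+\nu_ns_n.$$

If $n\ge n_0$ and $\nu_n>0$, then $B_{n+1}>0$. If $\nu_n=0$, then $B_{n+1}=B_n$ by (3.2). So $B_n>0$ for all large $n$. For these $n$ define

$$V_n=\frac{q_n(x^*)}{B_n},\qquad\vartheta_n=\frac{\nu_ns_n}{B_{n+1}}\in[0,1].$$

Then $\sum\vartheta_n=\infty$, and (3.1) yields

$$V_{n+1}=(1-\vartheta_n)V_n+\vartheta_n\frac{c_n(x^*)}{s_n}.$$

Given $\varepsilon>0$, it follows from (3.3) that $(V_{n+1}-\varepsilon)_+\le(1-\vartheta_n)(V_n-\varepsilon)_+$ for large $n$. Thus $\limsup V_n\le0$. Since $\{B_n\}$ is bounded, $\limsup q_n(x^*)\le0$. Now (2.1) and $\|x^*-x_0\|\le r$ show that $x_n\to x^*$. □

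**Theorem 3.3.** *Assume (H) and $C=H$. If $\lambda L\le\Lambda_2$, then $\{x_n\}$ converges strongly for every $x_0$.*

*Proof.* Let $R$ and $N$ be given by (2.7). For $x,x'\in H$, apply Lemma 2.4(b) with

$$y=Rx-Rx',\qquad u=\lambda(TRx-TRx'),\qquad d=Nx-Nx'.$$

Since $y+u=x-x'$, the mapping $N$ is monotone.

If $\liminf\|z_n-p\|=0$, then (2.6) and $z_n-\tilde x_n\to0$ show that a subsequence of $\{x_n\}$ converges to $p$, and Lemma 2.1(b) applies. Otherwise $\limsup c_n(p)<0$ by (2.4). In view of (2.8), Lemma 3.2 then applies. □

For affine problems in the plane, no bound on $\lambda L$ is needed for convergence.

**Proposition 3.4.** *Assume (H) with $C=H=\mathbb R^2$, and let $S$ and $T$ be affine. Then $\{x_n\}$ converges.*

*Proof.* We may assume that $r=\lim\|x_n-x_0\|>0$, so that $x_0\ne p$. Choose complex coordinates in which $p-x_0>0$. Since $q_n(p)\le0$, for large $n$ we can write $x_n-x_0=r_ne^{i\varphi_n}$ with $r_n>0$ and $|\varphi_n|<\pi/2$. Lemma 2.1(a) gives $\varphi_{n+1}-\varphi_n\to0$. By (2.2),

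$$r_nr_{n+1}\sin(\varphi_{n+1}-\varphi_n)=-\nu_n\det(x_n-x_0,d_n).\tag{3.4}$$

Since $N$ is affine, $\Delta(\varphi)=\det\big(e^{i\varphi},N(x_0+re^{i\varphi})\big)$ is a trigonometric polynomial, and

$$\Delta(\varphi)-\Delta(\varphi+\pi)=2\det(e^{i\varphi},Nx_0).$$

The mapping $N$ vanishes only at $p$. Hence $\Delta$ has only finitely many zeros in a period.

Suppose that $\liminf\varphi_n<\limsup\varphi_n$. Choose $\varphi$ strictly between these numbers with $\Delta(\varphi)\ne0$. The sequence $\{\varphi_n\}$ crosses $\varphi$ infinitely often in each direction. Along the crossings, $\det(x_n-x_0,d_n)\to r\Delta(\varphi)$ by (2.8). Then (3.4) forces all late crossings to have the same direction, a contradiction. □

We now show that Theorem 3.3 fails for every larger value of $\lambda L$, already for linear problems in dimension three.

**Theorem 3.5.** *Let $k\in(0,1)$ and $\lambda,L>0$ satisfy $\lambda L>\sqrt{1-k^2}/k$. There is $\bar\alpha>0$ with the following property. Fix any stationary parameters with $\lambda_n\equiv\lambda$, and in the case of Algorithm 1.2 assume that $\alpha_n\le\bar\alpha$ for all $n$. Then each of the following occurs, with $C=H$, for some starting point $x_0$ and some linear mappings $S,T$ satisfying (H) with $T$ strongly monotone:*

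(i) *$H=\mathbb R^3$, and the set of cluster points of $\{x_n\}$ is a circle of positive radius;*

(ii) *$H=\ell_2$, and $\{x_n\}$ converges weakly to a point other than $p$ but has no strongly convergent subsequence.*

*Proof.* The algorithms commute with translations. It suffices to construct affine mappings, since they become linear when $p$ is moved to the origin.

*Step 1: a family of affine problems.* Put $\ell=\lambda L$. For $\tau=-i\ell$ and $\omega=\ell/(1+\ell^2)$, we have

$$|1-i\omega(1+\tau)|^2=\frac1{1+\ell^2}<k^2.$$

By continuity, we can fix $\tau\in\mathbb C$ and a nondegenerate compact interval $\Omega\subset(0,\infty)$ such that

$$\operatorname{Re}\tau>0,\qquad|\tau|<\ell,\qquad\max_{\omega\in\Omega}|1-i\omega(1+\tau)|<k.\tag{3.5}$$

Let $\mu$ be a Borel probability measure on $\Omega$. Regard $W=L^2(\mu;\mathbb C)$ as a real Hilbert space with inner product $\operatorname{Re}\int\bar vw\,d\mu$. The letter $\omega$ will also denote the identity function on $\Omega$. Set

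$$H=W\oplus\mathbb R,\quad x_0=(0,1),\quad\rho=\frac1{1+\tau},\quad b=\frac1{1+\ell/2},\quad\theta=\frac{(1+\alpha)b}{2}\in(0,1).$$

The problem will depend on a small number $h>0$ and a small element $\eta\in W$. Put

$$a=\frac{bh}{1-h},\qquad\zeta=-a+i\omega.$$

For $x=(w,t)\in H$, write $\xi=w+(t-h)\eta$ and define

$$Rx=\big(w-(1-\rho)\xi,\ bt\big),\qquad Nx=(\zeta\xi,\ bt).\tag{3.6}$$

The affine mapping $R$ is invertible. Let

$$T=\lambda^{-1}(R^{-1}-I),\qquad S=I-NR^{-1},$$

so that (2.7) holds. The point $p=(h\eta,0)$ satisfies $Rp=p$ and $Np=0$. Hence $Tp=0$ and $Sp=p$.

As $h\to0$ and $\|\eta\|\to0$, the linear parts of $\lambda T$ and $S$ converge in operator norm to

$$(w,t)\mapsto(\tau w,\ \ell t/2)\qquad\text{and}\qquad(w,t)\mapsto\big((1-i\omega(1+\tau))w,\ 0\big),$$

respectively. By (3.5), for small $h$ and $\|\eta\|$ hypothesis (H) holds and $T$ is strongly monotone.

With stationary parameters, $z_n=\tilde x_n=Rx_n$. By (2.3) and (2.5), the cuts are

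$$c_n(v)=\langle v-x_n,Nx_n\rangle+G(x_n)-e_n(x_n).\tag{3.7}$$

Here $e_n=0$ for Algorithm 1.1, $e_n(x)=\frac{\alpha_n}{2}\|x_0-Rx+Nx\|^2$ for Algorithm 1.2, and

$$G(x)=\langle x-Rx,Nx\rangle+\frac{1-\alpha}{2}\|Nx\|^2=b(1-\theta)t^2-\int\delta|\xi|^2\,d\mu,\tag{3.8}$$

where

$$\delta=a+\tfrac12\left(|\rho|^2-|\rho-\zeta|^2\right)+\tfrac\alpha2|\zeta|^2.$$

For small $h$ we have $a\le1/2$. By (3.5), we also have $|\rho-\zeta|<k|\rho|$ on $\Omega$ and $|\rho|<1$. Consequently,

$$0<\delta\le3\quad\text{on }\Omega.\tag{3.9}$$

Define $\chi=\chi(h)>0$ by

$$\chi^2\int\left(\delta+\frac{\omega^2}{4}\right)d\mu=b(1-\theta).\tag{3.10}$$

For small $h$, this is a bounded continuous function of $h$.

*Step 2: landing on the hyperplane $t=h$.* We claim that there are an integer $m$ and parameters $h,\eta$, as small as Step 1 requires, for which

$$x_m=(\chi h,\ h).\tag{3.11}$$

The first coordinate here is a constant function on $\Omega$. We will prescribe the last coordinates of the first $m$ iterates, solve for the other coordinates, and make the prescription consistent by Brouwer's theorem.

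Let $0<\varepsilon\le\frac12\min\{\theta,1-\theta\}$, let $\bar\theta=(1+\theta)/2$, and let $K=[\theta-\varepsilon,\theta+\varepsilon]^m$. Given $(\theta_0,\dots,\theta_{m-1})\in K$, put

$$t_0=1,\qquad t_{j+1}=\theta_jt_j,\qquad h=t_m,\qquad\nu_j=\frac{1-t_{j+1}}{bt_j}\qquad(0\le j<m).$$

Then $(\theta/2)^m\le h\le\bar\theta^m$. For Algorithm 1.2 we assume that $\alpha_j\le(\theta/2)^{4m}$. This number will be $\bar\alpha$ once $m$ is fixed.

For a given $\eta$, define $v_0=x_0$ and

$$v_{j+1}=x_0-\nu_jNv_j\qquad(0\le j<m).\tag{3.12}$$

Then $v_j=(w_j,t_j)$ for some $w_j\in W$. The functions $\xi_j=w_j+(t_j-h)\eta$ satisfy

$$\xi_0=(1-h)\eta,\qquad\xi_{j+1}=-\nu_j\zeta\xi_j+(t_{j+1}-h)\eta.$$

Introduce the following functions on $\Omega$, which do not depend on $\eta$:

$$r_j=-\frac1{\nu_j\zeta},\qquad\pi_0=1,\qquad\pi_j=r_0\cdots r_{j-1},\qquad\Sigma_j=\sum_{l=0}^j(t_l-h)\pi_l.$$

The recursion becomes

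$$\pi_j\xi_j=\Sigma_j\eta\qquad(0\le j\le m).\tag{3.13}$$

With $M=1/((1-\bar\theta)\min\Omega)$, we have

$$|r_j|\le Mt_j\le M\bar\theta^j,\qquad|\pi_l|\le M^l\bar\theta^{\,l(l-1)/2}.\tag{3.14}$$

The last bound is summable in $l$, so the functions $\Sigma_j$ are uniformly bounded. The same bound allows us to pass to the limit term by term. As $\varepsilon\to0$ and $m\to\infty$, uniformly on $K\times\Omega$,

$$\Sigma_m\longrightarrow\sum_{l=0}^\infty\frac{\theta^{\,l(l+1)/2}(ib/\omega)^l}{(1-\theta)\cdots(1-\theta^l)}=\prod_{l=1}^\infty\left(1+\frac{ib\theta^l}{\omega}\right).$$

The equality is Euler's identity [16, Corollary 2.2]. Every factor of the product has modulus at least $1$. We can therefore fix $\varepsilon$ so that $|\Sigma_m|\ge1/2$ on $K\times\Omega$ for all large $m$. Now choose

$$\eta=\frac{\chi h\,\pi_m}{\Sigma_m}.$$

By (3.13), $w_m=\xi_m=\chi h$.

In the rest of this step, the constants in $O(\cdot)$ are independent of $m$, $j$, $\omega$, $\mu$, the point of $K$, and the numbers $\alpha_j$ of Algorithm 1.2. For $j<m$, formula (3.13) gives

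$$\xi_j=\chi h\,r_j\cdots r_{m-1}\frac{\Sigma_j}{\Sigma_m}.$$

By (3.14), $|r_{m-1}|\le2Mh/\theta$. The product of the remaining factors $|r_l|$ is at most $\prod_{l\ge0}\max\{1,M\bar\theta^l\}<\infty$. It follows that

$$\xi_j=O(h^2),\qquad\eta=\frac{\xi_0}{1-h}=O(h^2),\qquad w_j=O(h^2)\qquad(j<m).\tag{3.15}$$

In particular, the requirements of Step 1 hold for large $m$.

Consider the cut (3.7) formed at $v_j$, with index $j$. It vanishes at $x_0-\hat\nu_jNv_j$, where

$$\hat\nu_j=\frac{\langle x_0-v_j,Nv_j\rangle+G(v_j)-e_j(v_j)}{\|Nv_j\|^2}=\frac{bt_j(1-\theta t_j)+O(h^4)}{b^2t_j^2+O(h^4)}.$$

Here we used (3.8), (3.15), and $e_j(v_j)=O(h^4)$. Since $t_j\ge h$, we obtain $bt_j\hat\nu_j=1-\theta t_j+O(h^2)$. Thus

$$\hat\theta_j:=\frac{1-bt_j\hat\nu_j}{t_j}=\theta+O(h).\tag{3.16}$$

Moreover, for $1\le j<m$,

$$\begin{aligned}
\langle v_{j+1}-v_j,x_0-v_j\rangle&=-(t_j-t_{j+1})(1-t_j)+O(h^3)\\
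&\le-(1-\bar\theta)^2h+O(h^3).
\end{aligned}\tag{3.17}$$

For $j=0$, the left side is zero.

Fix $m$ so large that the requirements of Step 1 hold, the error in (3.16) is at most $\varepsilon$, and the right side of (3.17) is negative. Then $(\theta_j)\mapsto(\hat\theta_j)$ is a continuous mapping of $K$ into itself. By Brouwer's theorem it has a fixed point, and at this point $\hat\nu_j=\nu_j>0$ for every $j<m$.

Take the corresponding $h$ and $\eta$. If $x_j=v_j$ with $j<m$, then $c_j(v_{j+1})=0$ and $q_j(v_{j+1})\le0$. By (3.12) and Lemma 2.2 with $\kappa_j=0$, we get $x_{j+1}=v_{j+1}$. Induction proves (3.11).

*Step 3: motion in the hyperplane.* For $x=(w,h)$, we have $\xi=w$. Since $a(1-h)=bh$, formula (3.6) gives

$$Nx=(i\omega w,0)-a(x-x_0),\qquad(i\omega w,0)\perp x-x_0.\tag{3.18}$$

We prove by induction that, for all $n\ge m$,

$$x_n=(w_n,h),\qquad0<G(x_n)\le\tfrac14\|\omega w_n\|^2.\tag{3.19}$$

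For $n=m$, this follows from (3.8), (3.10), and (3.11). Assume (3.19) for some $n$, and put

$$\nu_n=\frac{(G(x_n)-e_n(x_n))_+}{\|\omega w_n\|^2}\in[0,\tfrac14],\qquad v=x_n-\nu_n(i\omega w_n,0).$$

By (3.7) and (3.18), we have $q_n(v)=0$, $c_n(v)\le0$, $\nu_nc_n(v)=0$, and

$$v-x_0=(1-a\nu_n)(x_n-x_0)-\nu_nNx_n.$$

As $1-a\nu_n\ge0$, Lemma 2.2 shows that $x_{n+1}=v$. Hence

$$w_{n+1}=(1-i\nu_n\omega)w_n,\qquad|w_{n+1}|^2=(1+\nu_n^2\omega^2)|w_n|^2.\tag{3.20}$$

Using (3.8), (3.9), and $\nu_n\|\omega w_n\|^2\le G(x_n)$, we find

$$G(x_{n+1})=G(x_n)-\nu_n^2\int\delta\omega^2|w_n|^2\,d\mu\ge(1-3\nu_n)G(x_n)>0.\tag{3.21}$$

Also $G(x_{n+1})\le G(x_n)$ and $\|\omega w_{n+1}\|\ge\|\omega w_n\|$. This completes the induction.

Since $\|x_{n+1}-x_n\|=\nu_n\|\omega w_n\|\ge\nu_n\|\omega w_m\|$, Lemma 2.1(a) gives $\sum\nu_n^2<\infty$. The iterates are bounded, so

$$G(x_n)\le\nu_n\|\omega w_n\|^2+e_n(x_n)\to0.$$

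By (3.21), $\prod_{n\ge m}(1-3\nu_n)=0$. Since $3\nu_n\le3/4$, we conclude that

$$\sum_{n\ge m}\nu_n=\infty,\qquad\sum_{n\ge m}\nu_n^2<\infty.\tag{3.22}$$

*Step 4: the limit behavior.* Put $\sigma_n=\sum_{j=m}^{n-1}\nu_j$. For bounded real $s$, we have $e^{is}(1-is)=1+O(s^2)$. By (3.20) and (3.22), the functions $e^{i\sigma_n\omega}w_n$ therefore converge uniformly on $\Omega$ to a continuous function $\psi$ with $|\psi|\ge\chi h$. Thus

$$x_n-\big(e^{-i\sigma_n\omega}\psi,\ h\big)\to0,\qquad\sigma_n\to\infty,\qquad\sigma_{n+1}-\sigma_n\to0.\tag{3.23}$$

If $\mu$ is the point mass at some $\omega_0\in\Omega$, then $H=\mathbb C\oplus\mathbb R=\mathbb R^3$. By (3.23), the cluster set is the circle $\{(w,h):|w|=|\psi(\omega_0)|\}$. This proves (i).

If $\mu$ is normalized Lebesgue measure on $\Omega$, then $H$ is isometric to $\ell_2$. The Riemann–Lebesgue lemma and (3.23) give $x_n\rightharpoonup(0,h)\ne p$. On the other hand, $\|x_n-(0,h)\|\ge\chi h$ for all $n\ge m$. This proves (ii). □

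For the class of mappings treated in [1], neither a small proximal parameter nor a uniformly small gap can replace (1.2).

**Corollary 3.6.** *Let $\lambda,\varepsilon>0$, and let $C$ be either $\mathbb R^3$ or its closed unit ball. For each of the two algorithms, there are admissible parameters with $\lambda_n\equiv\lambda$, a linear contraction $S$, a strongly monotone linear mapping $T$, and a unit vector $x_0$ such that*

$$0\le\langle x_n-\tilde x_n,T\tilde x_n\rangle\le\varepsilon\quad\forall n\ge0,$$

*but $\{x_n\}$ does not converge. All hypotheses of the corresponding theorem of [1] other than (1.2) hold, and $0$ is both the only fixed point of $S$ and the only solution of (1.1).*

*Proof.* Choose $L>0$ with $\lambda L^2\le\varepsilon$, and then choose $k<1$ with $\sqrt{1-k^2}/k<\lambda L$. Take the example of Theorem 3.5(i), in which $p=0$. By homogeneity we may assume $\|x_0\|=1$. Then $\|\tilde x_n\|\le\|x_n\|\le1$, and

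$$\langle x_n-\tilde x_n,T\tilde x_n\rangle=\lambda\|T\tilde x_n\|^2\in[0,\varepsilon].$$

The closed unit ball is invariant under $S$ and contains all the points $x_n$ and $\tilde x_n$. Replacing $\mathbb R^3$ by this ball therefore changes none of the iterates. □

**Remark 3.7.** In Theorem 3.1(i), the assumption $Tp=0$ cannot be weakened to the assumption that $p$ solves (1.1). Take $C=[0,\infty)$, $T\equiv1$, $S\equiv0$, and $0<x_0\le\inf_n\lambda_n$. Then $\tilde x_n=0$, $C_n=C$, and $x_n=x_0$ for all $n$, although $k$ and $L$ may be taken arbitrarily small.

**Remark 3.8.** Theorem 3.5 and Corollary 3.6 show that (1.2) cannot be deleted from the Banach space theorems of [1], even if the conclusion is reduced to weak convergence to some point. Our convergence results are proved only in Hilbert spaces, and Theorem 3.3 only for $C=H$. We do not determine the second threshold in the presence of general constraints.
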